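\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\arabic*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Adam at nonsmooth minima]{Exponential Convergence of Adam at Aligned
Nondegenerate Minima of Piecewise Smooth Functions}
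\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic Adam on piecewise $C^2$ functions, not necessarily
convex, at minima where differentiability may fail. The minimum is assumed to
be nondegenerate: the function grows quadratically along a manifold on which
its pieces agree, and linearly across it. If the normal space of the manifold
is spanned by coordinate vectors, $\beta_2$ is close enough to $1$ and
$\varepsilon=0$, then small steps with slow geometric decay give local
exponential convergence. Full-matrix Adam needs no condition on the normal
space. If the function is coercive and has no other critical point, the
convergence holds from any prescribed bounded set. Under a generic condition on
the gradients, we show that for the usual Adam the restriction on the normal
space is also necessary for the local result.
\end{abstract}

\maketitle

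\section{Introduction}

The Adam algorithm of Kingma and Ba \cite{KB} divides an average of past
gradients by the square root of an average of their squares. It does not always
converge, see \cite{RKK}. Bock and Wei{\ss} \cite{BW} proved its local
exponential convergence at a minimum of a $C^2$ function with positive definite
Hessian. Ferrera and G\'omez Gil \cite{FG} obtained the same conclusion, for
small first order momentum, when the objective $C$ is locally Lipschitz and its
gradient, where it exists, satisfies
\[
\|\nabla C(w)\|\le K\|w-w^*\|,\qquad
\ip{\nabla C(w)}{w-w^*}\ge\delta\|w-w^*\|^2 .
\]
The first inequality forces $C$ to be differentiable at the minimum $w^*$.
However, the solutions of minimax problems, or of problems with an $\ell^1$
penalty, usually lie on a kink. The model is $|x|+y^2$, which has neither a
small gradient near its minimum nor linear growth away from it.

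To our knowledge, exponential convergence of Adam has not been proved at such
minima. The results of \cite{XHLT} and \cite{Liu} on nonsmooth objectives
concern stationarity and give no exponential rate. Zhu and Huang \cite{ZH}
obtain such a rate for a variant that treats the nonsmooth term through its
proximal map. Bai et al.\ \cite{BZ} show that the decay of the second moment can
produce an exponential rate on smooth degenerate polynomials. Geometrically
decaying steps are a classical device for subgradient methods under linear
growth and related conditions, see \cite{G} and \cite{DDMP}. For functions like
$|x|+y^2$, fast rates have come from algorithms that use function values
together with line searches or subproblems. Davis and Jiang \cite{DJ} reach
accuracy $r$ locally with $O(\log^3(1/r))$ evaluations on a wide nonconvex
class. Exponential rates for convex piecewise smooth functions are proved in
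\cite{HL}, \cite{ZS} and \cite{LZ}, in the last two under quadratic growth
alone.

Our purpose is to show that Adam itself converges exponentially at such minima,
with steps fixed in advance, and to determine when it does. We work in the
deterministic case, at a nondegenerate minimum of a piecewise smooth function.
For the usual Adam we require that the directions of nonsmoothness form a
coordinate subspace. For full-matrix Adam we require nothing more. If $\beta_2$
is close to $1$, and the steps $\alpha_n$ are small and decay slowly, we prove
that the error is $O(\alpha_n+\sqrt\varepsilon)$ for small $\varepsilon\ge0$.
This is done locally in Theorem \ref{mainlocal}, and for coercive functions
with one critical point in Theorem \ref{mainglobal}. Under a generic
hypothesis, the requirement on the coordinates is necessary for the local result
(Corollary \ref{iff}). Adam is known to be sensitive to rotations on smooth
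problems, see \cite{XML}. In Example \ref{rotation} a rotation turns an
exponential rate into errors that are not summable.

In general our threshold for $\beta_2$ comes from a compactness argument and is
not explicit, and we do not optimize the rate. For $\ell^1$ penalties the local
result holds whenever $\beta_1^2<\beta_2$ (Proposition \ref{l1}). We now give
the definitions.

\begin{definition}
A function $C:\R^N\to\R$ is \emph{piecewise smooth} if there are closed sets
$D_1,\dots,D_p$ covering $\R^N$ and $C^2$ functions $f_1,\dots,f_p$ on $\R^N$
with $C=f_i$ on $D_i$. We fix such a representation and write
$I(w)=\{i:w\in D_i\}$. A point $w$ is \emph{critical} if
$0\in\operatorname{co}\{\nabla f_i(w):i\in I(w)\}$.
\end{definition}

Local minima are critical. If each $D_i$ is the closure of its interior, the
convex hull above is Clarke's generalized gradient, see \cite{S}. Finite maxima
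of $C^2$ functions, and smooth losses of ReLU networks, are piecewise smooth.

To treat both versions of the algorithm at once, we split the coordinates into
blocks and let $\cE$ be the set of orthogonal projections onto the blocks.

\begin{definition}[Adam]
Let $\beta_1,\beta_2\in[0,1)$, $\varepsilon\ge0$, $\alpha_n>0$ and
$w_0\in\R^N$, and put $m_0=0$, $V_0=0$. At step $n$ choose any $i_n\in I(w_n)$,
let $g_n=\nabla f_{i_n}(w_n)$, and set
\begin{align*}
m_{n+1}&=\beta_1m_n+(1-\beta_1)g_n,\\
V_{n+1}&=\beta_2V_n+(1-\beta_2)\sum_{E\in\cE}(Eg_n)(Eg_n)^T,\\
w_{n+1}&=w_n-\alpha_n\chi_nu_n,
\end{align*}
where
\[
\chi_n=\frac{\sqrt{1-\beta_2^{n+1}}}{1-\beta_1^{n+1}},\qquad
u_n=H_n^{-1}m_{n+1},\qquad H_n=(V_{n+1}+\varepsilon\Id)^{1/2}.
\]
If $H_n$ is singular we use its pseudoinverse.
\end{definition}

Blocks of size one give the usual algorithm, which we call
\emph{coordinatewise Adam}. A single block gives \emph{full-matrix Adam}, whose
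preconditioner goes back to \cite{DHS}. The gradient of an active piece is what
automatic differentiation returns, see \cite{BP}. We use it in place of the
least norm generalized gradient of \cite{FG}.

\begin{definition}\label{nondeg}
A point $w^*$ is a \emph{nondegenerate minimum} of $C$ if the functions $f_i$,
$i\in I(w^*)$, coincide on a $C^2$ submanifold $\M\ni w^*$, and there is
$\delta>0$ such that, with $\cV$ the normal space of $\M$ at $w^*$,
\begin{enumerate}
\item $C(w^*+z)\ge C(w^*)+\delta\|z\|$ for every small $z\in\cV$,
\item $C(w)\ge C(w^*)+\delta\|w-w^*\|^2$ for every $w\in\M$ close to $w^*$.
\end{enumerate}
It is \emph{aligned} if $E\cV\subset\cV$ for every $E\in\cE$.
\end{definition}

This is a piecewise smooth version of the structure studied in \cite{LOS},
\cite{L} and \cite{DJ}. For coordinatewise Adam, aligned means that $\cV$ is
spanned by coordinate vectors; the manifold may still be curved. For full-matrix
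Adam every nondegenerate minimum is aligned.

The following observation will be used several times.

\begin{remark}\label{selection}
If a continuous function on an interval takes its values in a union of $p$
intervals of length $r$, then its oscillation is at most $pr$. Hence a
continuous function on an interval that agrees at each point with one of
finitely many Lipschitz functions is Lipschitz. In particular, piecewise smooth
functions are locally Lipschitz.
\end{remark}

From now on $C$ is piecewise smooth, and $\|\ \|$ is the euclidean norm or the
associated operator norm.

\section{Local Convergence}

Let $w^*$ be a nondegenerate minimum. In the proofs we take $w^*=0$ and
$C(0)=0$. We write $I_*=I(0)$, $a_i=\nabla f_i(0)$ and $\cU=\cV^\perp$, and $P$
is the orthogonal projection onto $\cU$.

At distance $s$ from the minimum, one step should decrease the restriction of
$C$ to $\M$ by about $s\alpha_n$. This is much less than the oscillation of $C$
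caused by crossing $\M$, which has order $\alpha_n$. Moreover $H_n$ has no
uniform lower bound. We will therefore follow $C$ and its restriction to $\M$
separately, each on its own scale, over about $(1-\beta_2)^{-1}$ steps.

We begin with the geometry. Near $0$ the manifold is a graph over $\cU$. For
small $w$, let $\pi(w)$ be the point of this graph with $P\pi(w)=Pw$. Then $\pi$
is $C^2$ and $\pi(w)=Pw+O(\|w\|^2)$. We put
\[
F(w)=C(\pi(w))=f_i(\pi(w)),\qquad i\in I_*.
\]
A vector $\mu\in\R^p$ is \emph{balanced} if it is supported in $I_*$ and
$\sum\mu_ia_i=0$. We write $f_\mu=\sum\mu_if_i$.

\begin{lemma}\label{geometry}
We have $a_i\in\cV$ for $i\in I_*$, and there are $r,K>0$ such that for
$\|w\|<r$:
\begin{enumerate}
\item $\delta\|\pi(w)\|^2\le F(w)\le K\|w\|^2$ and
$C(w)-F(w)\ge\frac\delta2\|w-\pi(w)\|$.
\item If $w\neq0$ then $w$ is not critical.
\item If $\mu$ is balanced then
\[
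\Bigl|f_\mu(w)-\Bigl(\sum\mu_i\Bigr)F(w)\Bigr|
\le K\|\mu\|\,\|w\|\,\bigl(C(w)-F(w)\bigr).
\]
If also $\sum\mu_i=1$, then $D^2f_\mu(0)(e,e)\ge2\delta\|e\|^2$ for $e\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $0$ we have $I(w)\subset I_*$. For $i\in I_*$ the restriction of $f_i$ to
$\M$ has a minimum at $0$. Thus $a_i\in\cV$ and $\nabla F(0)=0$, and the bounds
on $F$ follow. Suppose that $z=w-\pi(w)\ne0$ and consider
\[
\psi(t)=\frac{C(\pi(tw)+z)-C(\pi(tw))}{\|z\|},\qquad 0\le t\le1.
\]
Each value of $\psi$ is a difference quotient of some $f_i$ with $i\in I_*$, so
it lies within $K\|w\|$ of $\ip{a_i}{z}/\|z\|$. Since $\psi(0)\ge\delta$, Remark
\ref{selection} gives $\psi(1)\ge\delta/2$ for small $w$. This proves (1).

If $z\neq0$, then $\ip{\nabla f_i(w)}{z}\ge C(w)-F(w)-K\|z\|^2>0$ for every
$i\in I(w)$. If $z=0$ and $w\ne0$, then for every $i\in I(w)$
\[
\ip{\nabla f_i(w)}{D\pi(w)w}=\ip{\nabla F(w)}{w}=2F(w)+o(\|w\|^2)>0 .
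\]
This proves (2).

For balanced $\mu$ we have $\nabla f_\mu(0)=0$, hence
$|f_\mu(w)-f_\mu(\pi(w))|\le K\|\mu\|\|w\|\|z\|$, and (1) gives the first part
of (3). The second part follows by expanding
$f_\mu(\pi(te))\ge\delta\|\pi(te)\|^2$ at $t=0$.
\end{proof}

We call \emph{basin} a bounded open set $\Omega\ni w^*$ such that every
$w\in\overline\Omega\setminus\{w^*\}$ is noncritical and has $C(w)>C(w^*)$.
Small balls about $w^*$ are basins by Lemma \ref{geometry}. We fix a basin and
extend $F$ by $0$ outside $B(0,r)$. By the lemma and compactness,
\begin{equation}\label{FC}
0\le F\le C,\qquad F(w)\le K\|w\|^2,\qquad
\|w\|\le K\bigl(\sqrt{F(w)}+C(w)\bigr)\quad\text{on }\overline\Omega .
\end{equation}

From now on $\theta=1-\beta_2$ and $\tau_n=\alpha_n+\sqrt\varepsilon$. The next
bound is standard for coordinatewise Adam.

\begin{lemma}\label{step}
If $\beta_1^2<\beta_2$, then $H_nu_n=m_{n+1}$ and
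\[
\|u_n\|\le B:=\sqrt{N/\theta}\,\bigl(1-\beta_1/\sqrt{\beta_2}\bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
For $k\le n$ and $e\in\R^N$,
\[
\|H_ne\|^2\ge\theta\beta_2^{n-k}\sum_E\ip{Eg_k}{e}^2
\ge\frac{\theta\beta_2^{n-k}}{N}\ip{g_k}{e}^2 .
\]
Hence $|\ip{m_{n+1}}{e}|\le B\|H_ne\|$ for all $e$, which implies both claims.
\end{proof}

We fix $\beta_1\in[0,1)$ and impose on the other parameters the conditions
\begin{equation}\label{P}\tag{$\star$}
\alpha_0\le\theta^5,\qquad\sqrt\varepsilon\le\theta^5,\qquad
(1-\theta^5)\alpha_n\le\alpha_{n+1}\le\alpha_n .
\end{equation}
Until Theorem \ref{mainlocal}, $\theta$ is small and $K$ denotes constants that
may depend on $C$, $\Omega$, $\cE$ and $\beta_1$, but not on $\theta$,
$\varepsilon$, $(\alpha_n)$ or the trajectory. Let $L>0$ be a Lipschitz constant
for all the $\nabla f_i$ on a ball containing $\Omega+B(0,1)$. Since
$\chi_n\le(1-\beta_1)^{-1}$, Lemma \ref{step} gives
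\begin{equation}\label{move}
\|w_{n+1}-w_n\|\le K\theta^{-1/2}\alpha_n .
\end{equation}

Let $T$ be the least even integer with $T\ge1/\theta$. A \emph{window} is a
piece $w_n,\dots,w_{n+T}$ of a trajectory that satisfies \eqref{P}, where
$n\ge\theta^{-2}$ and $w_0,\dots,w_n\in\Omega$. Its diameter is at most
$K\theta^{-3/2}\alpha_n$. Given a window, we put
\[
\ell=T\alpha_n,\qquad b_i=\nabla f_i(w_n).
\]
Let $\one_{i,k}$ be $1$ if $i_k=i$ and $0$ otherwise, and define
\[
c_{i,l}=\theta\sum_{k\le l}\beta_2^{l-k}\one_{i,k},\qquad
\lambda_{i,l}=(1-\beta_1)\sum_{k\le l}\beta_1^{l-k}\one_{i,k}.
\]
For $n\le l\le n+T$ we compare $H_l$ and $u_l$ with
\[
G_l=\Bigl(\sum_{i,E}c_{i,l}(Eb_i)(Eb_i)^T+\beta_2^{l-n}\alpha_n^2\Id\Bigr)^{1/2},
\qquad\tilde u_l=G_l^{-1}\sum_i\lambda_{i,l}b_i .
\]
Since $c_{i,l}(Eb_i)(Eb_i)^T\preceq G_l^2$, we have
\begin{equation}\label{Gb}
\|G_l^{-1}Eb_i\|\le c_{i,l}^{-1/2},\qquad
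\|G_l^{-1}b_i\|\le Nc_{i,l}^{-1/2}.
\end{equation}
The vectors $u_l$ and $\tilde u_l$ need not be close. Their difference, however,
has almost no effect on the pieces that have been used recently.

\begin{lemma}\label{freeze}
In every window, for $n\le l\le n+T$,
\begin{equation}\label{memory}
\theta\sum_{k\le l}\beta_2^{l-k}\|w_k-w_n\|^2\le K\theta^{-3}\alpha_n^2 .
\end{equation}
If moreover $l<n+T$ and $c_{i,l}\ge\theta/4$, then
\begin{equation}\label{increment}
\bigl|f_i(w_{l+1})-f_i(w_l)+\alpha_l\chi_l\ip{b_i}{\tilde u_l}\bigr|
\le K\theta^{-5/2}\tau_n\alpha_n .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{P} and \eqref{move},
\[
\|w_{l-j}-w_n\|\le K\theta^{-1/2}(j+T)(1-\theta^5)^{-j}\alpha_n,
\qquad0\le j\le l .
\]
As $\beta_2(1-\theta^5)^{-2}\le1-\theta/2$, this gives \eqref{memory}. Since
$\|g_k-b_{i_k}\|\le L\|w_k-w_n\|$, it also gives
\[
\Bigl\|m_{l+1}-\sum_i\lambda_{i,l}b_i\Bigr\|\le K\theta^{-3/2}\alpha_n .
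\]
Next we use the inequality of Araki and Yamagami \cite{AY}: for matrices $A,A'$
of the same size, in the Hilbert--Schmidt norm,
\[
\|(A^TA)^{1/2}-(A'^TA')^{1/2}\|_{HS}\le\sqrt2\,\|A-A'\|_{HS}.
\]
Let $A$ have the rows $(\theta\beta_2^{l-k})^{1/2}(Eg_k)^T$, for $k\le l$ and
$E\in\cE$, followed by the rows of $\sqrt\varepsilon\,\Id$. Define $A'$ in the
same way, with $b_{i_k}$ in place of $g_k$ and $\beta_2^{(l-n)/2}\alpha_n$ in
place of $\sqrt\varepsilon$. By \eqref{memory} we get
$\|H_l-G_l\|\le K\theta^{-3/2}\tau_n$. Therefore, by Lemma \ref{step},
\[
\|G_l(u_l-\tilde u_l)\|\le\|G_l-H_l\|\,\|u_l\|
+\Bigl\|m_{l+1}-\sum_i\lambda_{i,l}b_i\Bigr\|\le K\theta^{-2}\tau_n .
\]
If $c_{i,l}\ge\theta/4$, then \eqref{Gb} yields
$|\ip{b_i}{u_l-\tilde u_l}|\le K\theta^{-5/2}\tau_n$. Finally,
$f_i(w_{l+1})-f_i(w_l)$ differs from $\ip{b_i}{w_{l+1}-w_l}$ by at most
$K\theta^{-2}\alpha_n^2$.
\end{proof}

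We now consider a sequence of windows, taken from possibly different
trajectories, along which $\theta\to0$. We omit the index of the sequence and
pass freely to subsequences, using a diagonal argument when countably many
intervals are involved. A quantity indexed by $l$ is regarded as a step function
of $t\in[0,1]$ through $l=n+\lfloor tT\rfloor$, and integrals are taken in this
variable. Observe that $\alpha_l\chi_l/\alpha_n\to1$ uniformly.

We have $c_{i,l}-c_{i,l-1}=\theta(\one_{i,l}-c_{i,l-1})$ and
\[
\lambda_{i,l}-\one_{i,l}=\frac{\beta_1}{1-\beta_1}(\lambda_{i,l-1}-\lambda_{i,l}).
\]
So we may assume that $c_{i,l}$ converges uniformly to a Lipschitz function
$c_i(t)$, and that $\one_{i,l}$ and $\lambda_{i,l}$ converge weak-$*$ in
$L^\infty$ to the same function $\lambda_i(t)$. For almost every $t$,
$\lambda(t)=(\lambda_i(t))_i$ is a probability vector and
\begin{equation}\label{cprime}
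(e^tc_i)'=e^t\lambda_i .
\end{equation}
Thus $J(t)=\{i:c_i(t)>0\}$ increases with $t$. We call a compact interval
\emph{regular} if $J(t)$ is a constant set $J$ on it. There $\lambda_i=0$ for
$i\notin J$. All but finitely many points of $[0,1]$ are interior to a regular
interval.

\begin{lemma}\label{limits}
\leavevmode
\begin{enumerate}
\item There is a continuous nondecreasing function $\omega$ on $[0,1]$ with
$\limsup\int_t^{t'}\|\tilde u_l\|\le\omega(t')-\omega(t)$ for all $t<t'$.
\item On a regular interval,
$\int\bigl\|\tilde u_l-\sum_{j\in J}\lambda_{j,l}G_l^{-1}b_j\bigr\|\to0$.
\item Let $x,x'$ be vectors that depend on the window but not on $l$. If
$\ip{x}{G_l^{-1}x}$ and $\ip{x'}{G_l^{-1}x'}$ are uniformly bounded on an
interval, then along a subsequence $\ip{x}{G_l^{-1}x'}$ converges there
pointwise and boundedly.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and let $d_k=\one_{i,k}c_{i,k}^{-1/2}\le\theta^{-1/2}$, with $0/0=0$.
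From $c_{i,l}\ge\beta_2^{l-k}c_{i,k}$ we obtain
\[
\lambda_{i,l}c_{i,l}^{-1/2}\le
\sum_{k\le l}\bigl(\beta_1/\sqrt{\beta_2}\bigr)^{l-k}d_k .
\]
Put $\hat c_k=\beta_2^{n-k}c_{i,k}$. For $k\ge n$,
\[
\theta d_k\le2\bigl(\sqrt{c_{i,k}}-\sqrt{\beta_2c_{i,k-1}}\bigr)
\le2\bigl(\sqrt{\hat c_k}-\sqrt{\hat c_{k-1}}\bigr).
\]
Hence, for $n\le l_1\le l_2\le n+T$,
\[
\theta\sum_{l=l_1}^{l_2}\lambda_{i,l}c_{i,l}^{-1/2}
\le K\bigl(\sqrt{\hat c_{l_2}}-\sqrt{\hat c_{l_1-1}}\bigr)+K\theta^{1/2}.
\]
Since $\hat c_l\to e^tc_i(t)$, this and \eqref{Gb} give (1) with
$\omega=K\sum_i\sqrt{e^tc_i}$. They also give (2), because the right hand side
tends to $0$ on a regular interval when $i\notin J$.

The matrices $\beta_2^{n-l}G_l^2$ increase with $l$. The square root preserves
the order of positive definite matrices and the inverse reverses it, so
$\beta_2^{(l-n)/2}G_l^{-1}$ decreases. Now (3) follows from Helly's selection
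theorem and polarization.
\end{proof}

We say that the sequence of windows is \emph{flat} if
\[
\limsup\frac{C(w_n)-C(w_{n+T})}{\ell}\le0 .
\]
Our first proposition locates flat sequences. It uses the chain rule along a
limit curve, in the spirit of \cite{DDKL}, but only the values of the pieces are
shown to converge, not the rescaled iterates.

\begin{proposition}\label{normal}
Every flat sequence has a subsequence along which $w_n\to0$, the vector
$\lambda(t)$ is balanced for almost every $t$, and
\begin{equation}\label{tube}
\max_{n+T/2\le l\le n+T}\bigl(C(w_l)-F(w_l)\bigr)=o(\ell).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $w_n\to\bar w\in\overline\Omega$. Let $\gamma^\theta$ and
$\phi_i^\theta$ be the piecewise affine functions on $[0,1]$ whose values at the
nodes $(l-n)/T$ are, respectively,
\[
\frac{C(w_l)-C(w_n)}{\ell}\qquad\text{and}\qquad\frac{f_i(w_l)-C(w_n)}{\ell}.
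\]

Once a piece $i$ has been used in the window, $c_{i,l}\ge\theta\beta_2^T\ge
\theta/4$ until the end of the window, and \eqref{increment} applies. Fix
$t<t'$. By Lemma \ref{limits}(1), the values of $\gamma^\theta$ at the nodes in
$[t,t']$ with $i_l=i$ lie in an interval of length
$K(\omega(t')-\omega(t))+o(1)$. Between consecutive nodes $\gamma^\theta$
changes by $O(\theta^{1/2})$, by \eqref{move}. So Remark \ref{selection} bounds
the oscillation of $\gamma^\theta$ on $[t,t']$ by
$pK(\omega(t')-\omega(t))+o(1)$. By the Arzel\`a--Ascoli theorem we may assume
that $\gamma^\theta\to\gamma$ uniformly, with $\gamma(0)=0\le\gamma(1)$.

Formula \eqref{increment} also applies on compact subsets of the interval
$\{c_i>0\}$. Thus we may assume that $\phi_i^\theta\to\phi_i$ uniformly on them,
where $\phi_i$ is either a continuous real function or identically $\pm\infty$.
On a compact interval where $\phi_i\ne\gamma$, the piece $i$ is eventually not
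used. Hence
\begin{equation}\label{contact}
\lambda_i=0\quad\text{a.e. on }\{\phi_i\ne\gamma\}.
\end{equation}

Fix a regular interval. By \eqref{Gb} and Lemma \ref{limits}(3), the matrix
$(\ip{b_i}{G_l^{-1}b_j})_{i,j\in J}$ converges pointwise and boundedly to a
positive semidefinite matrix $Q(t)$. As $\|G_l\|\le K$,
\begin{equation}\label{coercive}
\ip{Q(t)\mu}{\mu}\ge K^{-1}\Bigl\|\sum\mu_i\nabla f_i(\bar w)\Bigr\|^2,
\qquad\mu\in\R^J .
\end{equation}
We sum \eqref{increment} and pass to the limit, using Lemma \ref{limits}(2) and
the weak-$*$ convergence of $\lambda_{j,l}$. We find that every finite $\phi_i$,
$i\in J$, is Lipschitz on the interval, with $\phi_i'=-(Q\lambda)_i$.

By \eqref{contact}, the closed sets $\{\phi_i=\gamma\}$, $i\in J$, cover almost
all of the interval, and therefore all of it. So $\gamma$ is Lipschitz there by
Remark \ref{selection}. Two Lipschitz functions have the same derivative almost
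everywhere on the set where they agree. Consequently
\[
\gamma'=\sum_{i:\lambda_i>0}\lambda_i\phi_i'=-\ip{Q\lambda}{\lambda}\le0
\quad\text{a.e.}
\]
Being continuous, $\gamma$ is nonincreasing on $[0,1]$, and so $\gamma=0$. It
follows that $Q\lambda=0$ a.e.\ on every regular interval, and that
$\sum\lambda_i\nabla f_i(\bar w)=0$ a.e., by \eqref{coercive}. The windows
shrink to $\bar w$, so $\lambda$ is supported in $I(\bar w)$. Thus $\bar w$ is
critical. This means that $\bar w=0$ and that $\lambda(t)$ is balanced.

Consider the balanced probability vector
\begin{equation}\label{mu0}
\mu^0=2\int_0^{1/2}\lambda(t)\,dt .
\end{equation}
Suppose that $\mu^0_i>0$. Then $c_i>0$ on $[1/2,1]$ by \eqref{cprime}. By
\eqref{contact}, $\phi_i$ vanishes somewhere in $\{c_i>0\}$, and it is constant
there because $Q\lambda=0$. Therefore $f_{\mu^0}(w_l)-C(w_l)=o(\ell)$ uniformly
on the second half of the window. Lemma \ref{geometry}(3) now gives
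\[
C(w_l)-F(w_l)\le o(\ell)+K\|w_l\|\bigl(C(w_l)-F(w_l)\bigr),
\]
which implies \eqref{tube}.
\end{proof}

Next we look at a flat sequence on the finer scale. This is the only step that
uses alignment.

\begin{proposition}\label{tangent}
Assume that the minimum is aligned. If a flat sequence satisfies
$s:=\|w_n\|\ge\theta^{-3}\tau_n$, then along a subsequence
\[
F(w_{n+T})\le F(w_{n+T/2})-\frac{\delta^2}{L}\,s\ell .
\]
\end{proposition}

\begin{proof}
We take the subsequence of Proposition \ref{normal}, so that $s\to0$. Both
$\ell$ and the diameter of the window are $o(s)$. If $i\notin I_*$, then $w_n$
stays away from $D_i$, and \eqref{memory} gives
\begin{equation}\label{far}
c_{i,l}\le K\theta^{-3}\alpha_n^2=o(s^2).
\end{equation}
In particular $J(t)\subset I_*$.

Let $\Phi^\theta$ be the piecewise affine function on $[1/2,1]$ with values
\[
\frac{F(w_l)-F(w_{n+T/2})}{s\ell}
\]
at the nodes. Let $1/2\le t\le t'$, and let $\mu$ be balanced and supported in
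$J(t)$. The vector $b_\mu=\nabla f_\mu(w_n)=\sum\mu_ib_i$ is $O(s)$. By Lemma
\ref{geometry}(3) and \eqref{tube}, $f_\mu-(\sum\mu_i)F=o(s\ell)$ on the second
half of the window. Since $\theta^{-5/2}\tau_n=o(s)$, summing \eqref{increment}
yields, uniformly in $t'$,
\begin{equation}\label{Phi}
\Bigl(\sum\mu_i\Bigr)\bigl(\Phi^\theta(t')-\Phi^\theta(t)\bigr)
=-\int_t^{t'}\frac{\alpha_l\chi_l}{\alpha_n}\,
\frac{\ip{b_\mu}{\tilde u_l}}{s}+o(1).
\end{equation}
We apply this to the vector $\mu^0$ of \eqref{mu0}. By Lemma \ref{limits}(1) we
may assume that $\Phi^\theta$ converges uniformly to a continuous $\Phi$ with
$\Phi(1/2)=0$.

Fix a regular interval in $[1/2,1]$. We claim that, for balanced $\mu\in\R^J$
and $j\in J$,
\begin{equation}\label{kernel}
s^{-1}\ip{b_\mu}{G_l^{-1}b_j}\ \text{ converges pointwise and boundedly.}
\end{equation}
Let $X$ and $X_0$ be the matrices with columns $Eb_j$ and $Ea_j$, respectively,
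for $E\in\cE$ and $j\in J$. Then $\|X-X_0\|=O(s)$, and $\|G_l^{-1}X\|=O(1)$ by
\eqref{Gb}. We can write
\[
G_l^2=X\Delta_lX^T+R_l .
\]
Here $\Delta_l$ is diagonal and converges uniformly to a positive definite
matrix function, while $R_l\succeq0$ and $R_l\to0$ uniformly. In particular
$G_l$ converges uniformly.

For $\nu\in\ker X_0$ we have $X\nu=O(s)$, and we may assume that $X\nu/s$
converges. By Lemma \ref{limits}(3), applied to the vectors $X\nu/\sqrt s$, we
may also assume that the bilinear form $s^{-1}\ip{X\nu}{G_l^{-1}X\nu'}$
converges pointwise and boundedly on $\ker X_0\times\ker X_0$. An arbitrary
vector $\nu'$ decomposes uniquely as
\[
\nu'=\nu_l+\Delta_lX_0^T\xi_l,\qquad
\nu_l\in\ker X_0,\quad\xi_l\in\operatorname{range}X_0 .
\]
Indeed, $\xi_l$ is the solution of $X_0\Delta_lX_0^T\xi_l=X_0\nu'$. Both $\xi_l$
and $\nu_l$ converge uniformly, and
\[
G_l^{-1}X\nu'=G_l^{-1}X\nu_l+G_l\xi_l-G_l^{-1}R_l\xi_l+O(s).
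\]
From $R_l\preceq G_l^2$ we get $\|G_l^{-1}R_l\|\le\|R_l\|^{1/2}\to0$. Taking the
inner product with $X\nu/s$, we see that $s^{-1}\ip{X\nu}{G_l^{-1}X\nu'}$
converges pointwise and boundedly for every $\nu\in\ker X_0$ and every $\nu'$.
This proves \eqref{kernel}, since $b_j$ has the form $X\nu'$, and $b_\mu=X\nu$
for the vector $\nu_{E,j}=\mu_j$, which lies in $\ker X_0$.

Let $q_j(t,\mu)$ be the limit in \eqref{kernel}. It is linear in $\mu$. By
\eqref{Phi} and Lemma \ref{limits}(2), $\Phi$ is Lipschitz on the interval and
\[
\Bigl(\sum\mu_i\Bigr)\Phi'(t)=-\sum_{j\in J}q_j(t,\mu)\lambda_j(t)
\quad\text{a.e.}
\]
It suffices to check this identity on a basis, so outside a single null set it
holds for all balanced $\mu\in\R^J$. Choosing $\mu=\lambda(t)$, we obtain for
almost every $t$
\begin{equation}\label{Phiprime}
\Phi'(t)=-\lim s^{-1}\ip{b_\mu}{G_l^{-1}b_\mu},\qquad
\mu=\lambda(t),\quad l=n+\lfloor tT\rfloor .
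\end{equation}

It remains to estimate this limit. By \eqref{tube} and Lemma \ref{geometry}(1),
$w_{n+T}-\pi(w_{n+T})=o(s)$, and hence $w_n-Pw_n=o(s)$. Put
$e=Pw_n/\|Pw_n\|$. Then Lemma \ref{geometry}(3) gives
\[
\ip{b_\mu}{e}=sD^2f_\mu(0)(e,e)+o(s)\ge(2\delta-o(1))s .
\]
For $i\in I_*$, alignment gives $Ea_i\in\cV$, so that
\[
\sum_E\ip{Eb_i}{e}^2=\sum_E\ip{E(b_i-a_i)}{e}^2\le L^2s^2 .
\]
Together with \eqref{far} and $\sum_ic_{i,l}\le1$, this shows that
$\|G_le\|\le(L+o(1))s$. By the Cauchy--Schwarz inequality,
\[
\ip{b_\mu}{G_l^{-1}b_\mu}\ge\frac{\ip{b_\mu}{e}^2}{\ip{e}{G_le}}
\ge\Bigl(\frac{4\delta^2}{L}-o(1)\Bigr)s .
\]
By \eqref{Phiprime}, $\Phi'\le-4\delta^2/L$ a.e.\ on every regular interval in
$[1/2,1]$. Since $\Phi$ is continuous, $\Phi(1)\le-2\delta^2/L$, and the result
follows.
\end{proof}

The two propositions give a statement about a single window.

\begin{theorem}\label{window}
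Assume that the minimum is aligned. There are $0<\eta'\le\eta$ such that, for
all small $\theta$, every window has the following properties.
\begin{enumerate}
\item If $C(w_n)-C(w_{n+T})\le2\eta\ell$ and $\|w_n\|\ge\theta^{-3}\tau_n$, then
\[
\sqrt{F(w_{n+T})}\le\sqrt{F(w_{n+T/2})}-\eta\ell .
\]
\item If $C(w_n)-C(w_{n+T})\le\eta'\ell$, then
$C(w_{n+T})\le F(w_{n+T})+\eta\ell/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If no $\eta$ satisfied (1) for all small $\theta$, there would be
counterexamples with $\eta\to0$ and $\theta\to0$. They form a flat sequence to
which Proposition \ref{tangent} applies. Since $F\le Ks^2$ on these windows,
along a subsequence we get $\sqrt{F(w_{n+T/2})}-\sqrt{F(w_{n+T})}\ge\ell/K$, a
contradiction. Now fix $\eta$. Counterexamples to (2) with $\eta'\to0$ and
$\theta\to0$ would form a flat sequence that contradicts \eqref{tube}.
\end{proof}

Fix $0<h<\min_{\partial\Omega}C$ and put
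$\kappa=\min\{\eta,\eta'/(4\sqrt h)\}$. We will keep the iterates inside a
shrinking set by means of a sequence $(\rho_n)$ such that
\begin{equation}\label{rho}
\theta^{-4}\tau_n\le\rho_n\le\sqrt h,\qquad
0\le\rho_n-\rho_{n+1}\le\kappa\alpha_n .
\end{equation}

\begin{lemma}\label{trap}
Assume that the minimum is aligned, that $\theta$ is small, and that \eqref{P}
and \eqref{rho} hold. Let $n\ge\theta^{-2}$. Suppose that $w_l\in\Omega$ for
$l<n+T$, and that
\begin{equation}\label{barrier}
F(w_l)\le\rho_l^2,\qquad C(w_l)\le\rho_l^2+\eta T\alpha_l
\end{equation}
for $n\le l<n+T$. Then $w_l\in\Omega$ and $\|w_l\|\le K\rho_l$ for every
$l\ge n$.
\end{lemma}

\begin{proof}
We show that $w_{n+T}$ belongs to $\Omega$ and satisfies \eqref{barrier}. The
lemma then follows by induction, \eqref{FC} and \eqref{rho}. For small $\theta$,
the points of $\Omega$ where $C\le h+\eta T\alpha_0$ are at a distance from
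$\partial\Omega$ that is bounded below. So $w_{n+T}\in\Omega$ by \eqref{move}.
Note also that
\[
\rho_n^2-\rho_{n+T}^2\le2\sqrt h\,\kappa\ell\le\eta'\ell/2 .
\]

Suppose that $F(w_{n+T})>\rho_{n+T}^2$. Then $C(w_{n+T})>\rho_{n+T}^2$, so
\[
C(w_n)-C(w_{n+T})\le\eta'\ell/2+\eta\ell\le2\eta\ell .
\]
Moreover $\|w_{n+T}\|\ge\theta^{-4}\tau_{n+T}/K$ by \eqref{FC}, and therefore
$\|w_n\|\ge\theta^{-3}\tau_n$. Theorem \ref{window}(1) gives
$\sqrt{F(w_{n+T})}\le\rho_{n+T/2}-\eta\ell\le\rho_{n+T}$, a contradiction.

Suppose now that $C(w_{n+T})>\rho_{n+T}^2+\eta T\alpha_{n+T}$. Then
\[
C(w_n)-C(w_{n+T})\le\eta'\ell/2+\eta T(\alpha_n-\alpha_{n+T})
\le\eta'\ell/2+\eta T\theta^5\ell\le\eta'\ell .
\]
Theorem \ref{window}(2) gives $C(w_{n+T})\le\rho_{n+T}^2+\eta\ell/2$. This is a
contradiction, because $\ell/2\le T\alpha_{n+T}$.
\end{proof}

We arrive at the main result of the section.

\begin{theorem}\label{mainlocal}
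Let $w^*$ be an aligned nondegenerate minimum of a piecewise smooth function,
and let $\beta_1\in[0,1)$. There exist $\theta_0,K>0$ with the following
property. If $\theta=1-\beta_2<\theta_0$, the parameters satisfy \eqref{P}, and
$\|w_0-w^*\|\le\alpha_0$, then
\[
\|w_n-w^*\|\le K\theta^{-4}\bigl(\alpha_n+\sqrt\varepsilon\bigr)
\qquad\text{for every }n .
\]
In particular, if $\varepsilon=0$ and $\alpha_n=\alpha_0q^n$ with
$1-\theta^5\le q<1$, then $\|w_n-w^*\|=O(q^n)$.
\end{theorem}

\begin{proof}
Let $\Omega$ be a small ball and let $\rho_n=\theta^{-4}\tau_n$, which satisfies
\eqref{rho} for small $\theta$. For $n\le2\theta^{-3}$ we have
$\alpha_n\ge\alpha_0/2$ and, by \eqref{move},
$\|w_n\|\le K\theta^{-7/2}\alpha_0$. For these $n$ the stated bound holds,
$w_n\in\Omega$, and
\[
F(w_n)\le F_0:=K\theta^{-7}\alpha_0^2\le\rho_n^2 .
\]
By Theorem \ref{window}(2), if $\theta^{-2}\le n\le2\theta^{-3}-T$ then
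\[
C(w_{n+T})\le\max\bigl\{C(w_n)-\eta'T\alpha_0/2,\ F_0+\eta T\alpha_0/2\bigr\}.
\]
We iterate this inequality from the indices $n\in[\theta^{-2},\theta^{-2}+T)$,
where $C(w_n)\le K\theta^{-5/2}\alpha_0$. For small $\theta$ and
$\theta^{-3}\le n\le2\theta^{-3}$ we obtain
$C(w_n)\le F_0+\eta T\alpha_0/2$. Hence \eqref{barrier} holds for these $n$, and
Lemma \ref{trap} applies.
\end{proof}

Initial points at a fixed distance from $w^*$ are treated in Section
\ref{global}. We now give two families of examples. The first is a version of
the genericity results of \cite{DIL} and \cite{DJ}. It shows that, for
full-matrix Adam, the theorem covers every local minimum of a typical
semialgebraic piecewise smooth function.

\begin{example}
Assume that the $f_i$ and the $D_i$ are semialgebraic. Then, for almost every
$v\in\R^N$, all the local minima of $C_v=C-\ip{v}{\cdot}$ are nondegenerate.
\end{example}

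\begin{proof}
Partition $\R^N$ into finitely many semialgebraic $C^2$ manifolds on which
$I(w)$ is constant, and let $\M$ be one of them. The active pieces coincide on
$\M$. By Sard's theorem, $C_v|_\M$ is a Morse function for almost every $v$.
This gives condition (2) of Definition \ref{nondeg} at the local minima in $\M$.

The function $C$ has directional derivatives $C'(w;\cdot)$, see \cite{S}. For
$w\in\M$ and $i\in I(w)$, the convex set
\[
\Lambda_w=\{v:\ip{v}{\xi}\le C'(w;\xi)\text{ for all }\xi\}
\]
lies in the affine space $\nabla f_i(w)+(T_w\M)^\perp$. Its boundary in that
space has dimension less than $N-\dim\M$. The union of these boundaries is thus
a semialgebraic set of dimension less than $N$. If $v$ is outside it and
$w\in\M$ is a local minimum of $C_v$, then $v$ is interior to $\Lambda_w$ in
that affine space. So $C_v'(w;z)\ge c\|z\|$ for some $c>0$ and all normal
vectors $z$. As $C_v$ is locally Lipschitz, condition (1) follows.
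\end{proof}

\begin{example}\label{lasso}
Let $C=f+\|\ \|_1$ with $f$ of class $C^2$, the sets $D_i$ being the closed
orthants. Let $w^*$ be critical and put $Z=\{j:w^*_j=0\}$. Assume that
$|\partial_jf(w^*)|<1$ for $j\in Z$, and that $D^2f(w^*)$ is positive definite
on $\M=\{w:w_j=0\text{ for }j\in Z\}$. Then $w^*$ is a nondegenerate minimum,
and it is aligned for coordinatewise Adam.
\end{example}

In this example $\beta_2$ need not be close to $1$. The customary values
$\beta_1=0.9$ and $\beta_2=0.999$ are allowed.

\begin{proposition}\label{l1}
In Example \ref{lasso}, let $\beta_1^2<\beta_2$. There exist $K>0$ and $q<1$
such that, if $\tau_0\le1/K$, $q\alpha_n\le\alpha_{n+1}\le\alpha_n$ and
$\|w_0-w^*\|\le\alpha_0$, then coordinatewise Adam satisfies
$\|w_n-w^*\|\le K(\alpha_n+\sqrt\varepsilon)$ for every $n$.
\end{proposition}

\begin{proof}
Here constants may depend on $\beta_2$, but not on
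$q\ge\max\{\beta_2^{1/4},1/2\}$. By Lemma \ref{step}, the $n$th step has length
at most $K_0\alpha_n$. The map $\pi$ sets the coordinates in $Z$ to zero, and we
put $F=C\circ\pi-C(w^*)$. Choose a ball about $w^*$ and $c\in(0,1)$ such that on
this ball the coordinates outside $Z$ do not vanish, $\|\nabla F\|\ge c\sqrt F$,
$F(w)\ge c\|\pi(w)-w^*\|^2$, and $|\partial_jf|\le1-c$ for $j\in Z$. We argue by
induction on $n$. The bounds below keep the iterates in the ball when $\tau_0$
is small.

Let $j\in Z$. Then $|g_{k,j}|\le2$, and $g_{k,j}\operatorname{sign}w_{k,j}\ge c$
if $w_{k,j}\neq0$. Fix $k_0$ with $\beta_1^{k_0}\le c/8$. There is $K_1\ge1$
such that, if $|w_{n,j}|>K_1\alpha_n$, then $w_{k,j}$ has the sign of $w_{n,j}$
for $\max\{0,n-k_0\}\le k\le n+1$. In that case
$m_{n+1,j}\operatorname{sign}w_{n,j}\ge(1-\beta_1^{n+1})c/2$. As $H_n$ is
bounded, it follows that $|w_{n+1,j}|\le|w_{n,j}|-c'\alpha_n$ for some $c'>0$.
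Otherwise $|w_{n+1,j}|\le(K_0+K_1)\alpha_n$. So for $q$ close to $1$ the bound
$|w_{n,j}|\le2(K_0+K_1)\alpha_n$ passes from $n$ to $n+1$.

Let $j\notin Z$ and $d=\nabla F(w_n)$. By the previous bound,
\[
|g_{k,j}-d_j|\le K(1+n-k)q^{k-n}\alpha_n,\qquad k\le n .
\]
The triangle inequality, in weighted $\ell^1$ and $\ell^2$ norms, gives
\[
m_{n+1,j}=(1-\beta_1^{n+1})d_j+O(\tau_n),\qquad
(H_n)_{jj}=\sqrt{1-\beta_2^{n+1}}\,|d_j|+O(\tau_n).
\]
Since $H_nu_n=m_{n+1}$ and $u_n$ is bounded,
$\chi_nd_ju_{n,j}\ge|d_j|-K\tau_n$. Hence
\[
F(w_{n+1})\le F(w_n)-\alpha_n\bigl(c\sqrt{F(w_n)}-K\tau_n\bigr).
\]
Thus $\sqrt{F(w_{n+1})}\le\max\{\sqrt{F(w_n)}-c\alpha_n/4,\ K_2\tau_n\}$ for a
constant $K_2$, which we take so large that $\sqrt{F(w_0)}\le K_2\tau_0$. For
$q$ close to $1$, the bound $\sqrt{F(w_n)}\le2K_2\tau_n$ also passes from $n$ to
$n+1$.
\end{proof}

\section{Necessity of Alignment}

When a tangent direction only involves coordinates in which the gradient jumps,
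coordinatewise Adam divides the small tangential gradient by numbers of order
one. We show that summable steps are then insufficient.

We will assume that the vectors $a_i$, $i\in I_*$, all have the same support.
This is a generic condition. Indeed, subtracting $\ip{v}{\cdot}$ from $C$, with
$v\in\cV$ small, keeps $w^*$ a nondegenerate minimum with the same manifold, and
for almost every such $v$ the vectors $a_i-v$ have the same support.

\begin{theorem}\label{converse}
Let $w^*$ be a nondegenerate minimum whose normal space $\cV$ is not spanned by
coordinate vectors. Assume that the gradients $\nabla f_i(w^*)$, $i\in I(w^*)$,
have the same support. Fix $\beta_1^2<\beta_2$, $\varepsilon\ge0$, and a
summable positive sequence $(\sigma_n)$. Then, for almost every $\xi\in\R^N$,
there is $\alpha(\xi)>0$ such that coordinatewise Adam with
$w_0=w^*+\alpha\xi$ and $\alpha_n=\alpha\sigma_n$ does not converge to $w^*$ if
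$0<\alpha<\alpha(\xi)$.
\end{theorem}

\begin{proof}
Let $Z$ be the common support and $\R^Z$ the corresponding coordinate subspace.
The $a_i$ span $\cV$, because a nonzero $z\in\cV$ orthogonal to all of them
would satisfy $C(tz)=O(t^2)$. Hence $\cV$ is a proper subspace of $\R^Z$, and
there is a nonzero $e\in\R^Z\cap\cU$.

Let $W$ be the complement of the union of the hyperplanes $(a_i-a_j)^\perp$,
where $i,j\in I_*$ and $a_i\ne a_j$. Let $B\subset W$ be a closed ball. If
$\bar\alpha$ is small, then on the connected set
$\bigcup_{0<\alpha<\bar\alpha}\alpha B$ only pieces in $I_*$ are active, and two
of them with $a_i\ne a_j$ never take the same value. Since the $D_i$ are closed,
all the pieces that are active on this set have the same vector $a_i$. This
defines a locally constant map $a:W\to\{a_i:i\in I_*\}$. Both $W$ and $a$ are
invariant under translations by $\cU$. In particular they depend only on the
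coordinates in $Z$.

Define $\bar\xi_n$ by running Adam from $\xi$ with steps $\sigma_n$ and with
$a(\bar\xi_n)$ in place of $g_n$. For each $n$, the vector $\bar\xi_n-\xi$ can
take only finitely many values. So, for $\xi$ outside a countable union of
hyperplanes, the sequence remains in $W$ and is defined for all $n$. By the
bound of Lemma \ref{step} it has a limit $\bar\xi_\infty(\xi)$, which is a Borel
function of $\xi$. Moreover
$\bar\xi_\infty(\xi+te)=\bar\xi_\infty(\xi)+te$. By Fubini's theorem, for almost
every $\xi$ the coordinates of $\bar\xi_\infty(\xi)$ in $Z$ do not all vanish.

Fix such a $\xi$ and let $\alpha\to0$. By Lemma \ref{step}, the points
$w_n/\alpha$ are bounded and their increments are at most $K\sigma_n$. By
induction on $n$, the coordinates of $w_n/\alpha$ in $Z$ converge to those of
$\bar\xi_n$, and $g_n\to a(\bar\xi_n)$. Here we use that the denominators
$(H_n)_{jj}$, $j\in Z$, have positive limits, because every $a_i$ has support
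$Z$. Since $\sum\sigma_n<\infty$, the convergence of these coordinates is
uniform in $n$. Hence $\lim_nw_n\ne0$ for all small $\alpha$.
\end{proof}

Together with Theorem \ref{mainlocal}, this gives a characterization.

\begin{corollary}\label{iff}
Let $w^*$ be a nondegenerate minimum at which the active gradients have the same
support. The following are equivalent.
\begin{enumerate}
\item The space $\cV$ is spanned by coordinate vectors.
\item There are $\beta_1^2<\beta_2$, $\varepsilon\ge0$ and $q\in(0,1)$ such
that, for every small $\alpha>0$, coordinatewise Adam with
$\alpha_n=\alpha q^n$ converges to $w^*$ from every point of $B(w^*,\alpha)$.
\end{enumerate}
\end{corollary}

\section{Global Convergence}\label{global}

Lemma \ref{trap} holds in an arbitrary basin. For this reason the same run of
the algorithm first approaches the minimum and then converges to it, with no
restart and no change of parameters.

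\begin{theorem}\label{basin}
Let $w^*$ be an aligned nondegenerate minimum of a piecewise smooth function
$C$. Let $\Omega$ be a basin, $C(w^*)<h_0<\min_{\partial\Omega}C$, and
$\beta_1\in[0,1)$. There exist $\theta_0,K>0$ with the following property. If
$\theta=1-\beta_2<\theta_0$, the parameters satisfy \eqref{P}, $w_0\in\Omega$
and $C(w_0)\le h_0$, then all the iterates lie in $\Omega$, and
\[
\|w_n-w^*\|\le K\theta^{-4}\bigl(\alpha_n+\sqrt\varepsilon\bigr)
\qquad\text{whenever}\quad\sum_{j<n}\alpha_j\ge K .
\]
\end{theorem}

\begin{proof}
Choose $h$ between $h_0$ and $\min_{\partial\Omega}C$. For small $\theta$ the
sequence
\[
\rho_n=\max\Bigl\{\sqrt h-\kappa\sum_{j<n}\alpha_j,\ \theta^{-4}\tau_n\Bigr\}
\]
satisfies \eqref{rho}. For $n\le2\theta^{-2}$ we have
$\|w_n-w_0\|\le K\theta^{5/2}$ and $\rho_n\ge\sqrt h-2\kappa\theta^3$. Hence,
for small $\theta$ and these $n$, we have $w_n\in\Omega$ and
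$F(w_n)\le C(w_n)\le\rho_n^2$. By Lemma \ref{trap}, $w_n\in\Omega$ and
$\|w_n\|\le K\rho_n$ for all $n\ge\theta^{-2}$. Finally, if
$\sum_{j<n}\alpha_j\ge\sqrt h/\kappa$, then $n\ge\theta^{-2}$ and
$\rho_n=\theta^{-4}\tau_n$.
\end{proof}

It follows that a single family of tunings, indexed by $\theta$, serves for all
these problems once $\theta$ is small enough.

\begin{theorem}\label{mainglobal}
Let $C$ be piecewise smooth and coercive. Assume that its only critical point
$w^*$ is a nondegenerate minimum. Consider either full-matrix Adam, or
coordinatewise Adam under the additional hypothesis that $\cV$ is spanned by
coordinate vectors. For every $\beta_1\in[0,1)$ and $R>0$ there exist
$\theta_0,K>0$ such that, if $0<\theta<\theta_0$ and
\[
\beta_2=1-\theta,\qquad\alpha_n=\theta^5(1-\theta^6)^n,\qquad
0\le\varepsilon\le\theta^{10},
\]
then for every $w_0\in B(w^*,R)$ and every $n$
\[
\|w_n-w^*\|\le K\bigl((1-\theta^6)^n+\theta^{-4}\sqrt\varepsilon\bigr).
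\]
In particular, the convergence is exponential when $\varepsilon=0$.
\end{theorem}

\begin{proof}
The function $C$ attains its minimum, and it can do so only at $w^*$. So every
ball about $w^*$ is a basin. Let $h_0$ be the supremum of $C$ on $B(w^*,R)$, and
take a ball $\Omega\supset B(w^*,R)$ with $\min_{\partial\Omega}C>h_0$. We have
\[
\sum_{j<n}\alpha_j=\theta^{-1}\bigl(1-(1-\theta^6)^n\bigr).
\]
If this sum is at least the constant $K$ of Theorem \ref{basin}, that theorem
gives the bound. Otherwise $(1-\theta^6)^n\ge1-K\theta\ge1/2$, and the bound
follows from $w_n\in\Omega$.
\end{proof}

If $C$ is convex, has a nondegenerate minimum, and each $D_i$ is the closure of
its interior, then coercivity and uniqueness of the critical point are
automatic. Our last example shows that the exponential rate is due to the
preconditioner, and that without alignment it cannot be recovered by any small
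nonincreasing steps.

\begin{example}\label{rotation}
On $\R^2$ let
\[
C(x_1,x_2)=|x_1+x_2|+\psi(x_1-x_2),\qquad\psi(y)=\tfrac12\sqrt{1+y^2},
\]
with its two natural pieces. For all $\beta_1,\beta_2\in[0,1)$ there is
$\bar\alpha>0$ such that coordinatewise Adam satisfies
\[
\sum_n\|w_n\|=\infty
\]
for every $\varepsilon\ge0$, every nonincreasing sequence
$\alpha_n\le\bar\alpha$, and every $w_0$ outside the line $x_1=x_2$. The same
holds for the subgradient method with momentum,
$w_{n+1}=w_n-\alpha_nm_{n+1}$.
\end{example}

\begin{proof}
Let $y_n$ be the difference of the two coordinates of $w_n$. Then
\[
g_n=\pm(1,1)+\psi'(y_n)(1,-1),\qquad|\psi'(y)|\le\tfrac12\min\{1,|y|\}.
\]
So the diagonal entries of $V_{n+1}$ lie in $[(1-\beta_2)/4,9/4]$. Put
$\beta=\max\{\beta_1,\beta_2,1/2\}$. These two entries, and also the two
coordinates of $m_{n+1}$, differ by at most $2\sum_{k\le n}\beta^{n-k}|y_k|$.
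Thus for both methods
\[
|y_{n+1}-y_n|\le K\alpha_n\sum_{k\le n}\beta^{n-k}|y_k|,
\]
where $K$ depends only on $\beta_1$ and $\beta_2$. Let $K'=K/(1-\sqrt\beta)$ and
$\bar\alpha=(1-\sqrt\beta)/K'$. By induction,
\[
|y_{n+1}|\ge(1-K'\alpha_n)|y_n|\ge\sqrt\beta\,|y_n| .
\]
If $\sum\alpha_n<\infty$, it follows that $y_n$ does not tend to $0$.

Suppose that $\sum\alpha_n=\infty$. We have
$\|m_{n+1}\|+\|m_{n+2}\|\ge(1-\beta_1)\|g_{n+1}\|\ge1-\beta_1$. Hence there is
$c>0$ with
\[
\|w_{n+1}-w_n\|+\|w_{n+2}-w_{n+1}\|\ge c\alpha_{n+1},
\]
and again $\sum\|w_n\|=\infty$.
\end{proof}

In particular, under these conditions neither method has error $O(n^{-r})$ for
any $r>1$. Full-matrix Adam converges exponentially on this function, by Theorem
\ref{mainglobal}. So does coordinatewise Adam once the function is rotated by
$\pi/4$, whereas the subgradient method with momentum is unaffected by the
rotation.

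\begin{thebibliography}{99}

\bibitem{AY} H. Araki, S. Yamagami, An inequality for Hilbert--Schmidt norm,
\emph{Comm. Math. Phys.} 81 (1981), 89--96.

\bibitem{BZ} Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, Y. Zhang, Towards
understanding Adam convergence on highly degenerate polynomials,
arXiv:2603.09581.

\bibitem{BW} S. Bock, M. Wei{\ss}, A proof of local convergence for the Adam
optimizer, in: \emph{International Joint Conference on Neural Networks} (2019),
1--8.

\bibitem{BP} J. Bolte, E. Pauwels, A mathematical model for automatic
differentiation in machine learning, in: \emph{Advances in Neural Information
Processing Systems} 33 (2020).

\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic
subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20
(2020), 119--154.

\bibitem{DDMP} D. Davis, D. Drusvyatskiy, K. J. MacPhee, C. Paquette,
Subgradient methods for sharp weakly convex functions, arXiv:1803.02461.

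\bibitem{DJ} D. Davis, L. Jiang, A local nearly linearly convergent first-order
method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing
behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016),
513--534.

\bibitem{DHS} J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for
online learning and stochastic optimization, \emph{J. Mach. Learn. Res.} 12
(2011), 2121--2159.

\bibitem{FG} J. Ferrera, J. G\'omez Gil, Convergence of ADAM for Lipschitz
objective functions, arXiv preprint (March 2024).

\bibitem{G} J.-L. Goffin, On convergence rates of subgradient optimization
methods, \emph{Math. Programming} 13 (1977), 329--347.

\bibitem{HL} X. Y. Han, A. S. Lewis, Survey descent: a multipoint generalization
of gradient descent for nonsmooth optimization, \emph{SIAM J. Optim.} 33 (2023),
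36--62.

\bibitem{KB} D. Kingma, J. Ba, Adam: a method for stochastic optimization, in:
\emph{International Conference on Learning Representations} (2015).

\bibitem{LOS} C. Lemar\'echal, F. Oustry, C. Sagastiz\'abal, The
$\mathcal U$-Lagrangian of a convex function, \emph{Trans. Amer. Math. Soc.} 352
(2000), 711--729.

\bibitem{L} A. S. Lewis, Active sets, nonsmoothness, and sensitivity,
\emph{SIAM J. Optim.} 13 (2002), 702--725.

\bibitem{LZ} Z. Lin, Z. Zhang, Proximal bundle methods: global linear
convergence under piecewise smoothness and universal acceleration,
arXiv:2609.11480.

\bibitem{Liu} Z. Liu, Adam converges in nonsmooth nonconvex optimization,
arXiv:2606.22326.

\bibitem{RKK} S. J. Reddi, S. Kale, S. Kumar, On the convergence of Adam and
beyond, in: \emph{International Conference on Learning Representations} (2018).

\bibitem{S} S. Scholtes, \emph{Introduction to Piecewise Differentiable
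Equations}, Springer, New York, 2012.

\bibitem{XHLT} N. Xiao, X. Hu, X. Liu, K.-C. Toh, Adam-family methods for
nonsmooth optimization with convergence guarantees, arXiv:2305.03938.

\bibitem{XML} S. Xie, M. A. Mohamadi, Z. Li, Adam exploits
$\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity, in:
\emph{International Conference on Learning Representations} (2025).

\bibitem{ZS} Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth
problems with unknown smooth regions, arXiv:2507.19465.

\bibitem{ZH} X. Zhu, Z. Huang, Proximal Adam algorithm for nonsmooth composite
optimization and linear convergence under proximal PL geometry,
arXiv:2611.17727.

\end{thebibliography}
\end{document}
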